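# Robust Refusal Leaks the Forget Text: A Black-Box Trade-off for LLM Unlearning on Weakly Dependent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective unlearning asks a large language model (LLM) to forget a text, to keep answering on neighboring texts, and to refuse under adversarial prefills. We prove that these goals conflict when the text comes from a weakly dependent source and refusal must cover its near-copies. The result holds for every stateless model, however it was trained, and the attacker observes only whether the model refuses.

Suppose that neighbors resample a fraction $\nu$ of the $n$ tokens, and that the attacker's copy has a random fraction $\gamma<\nu$ redacted. For independent uniform tokens over $k$ symbols, let $\omega=1-1/k$. With $\mathcal O(n^2k\log k)$ queries, our attack either obtains an answer on a prefill within relative distance $\varepsilon(\nu-\gamma)+\gamma\omega$ of the text, or predicts the redacted tokens with advantage $\varepsilon$. Up to arbitrarily small errors for large $n$, it succeeds at least as often as the model answers neighbors. For this source, the trade-off is exact and the query count is optimal up to $\log k$. For sources with total influence at most $C$, the advantage drops by at most $C\nu$. A second attack needs only prefixes and, for contracting Markov sources, turns robust refusals into a better next-token predictor of the forget text.

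## 1 Introduction

An unlearned model can fail in two opposite ways. It may refuse harmless requests that resemble the forget data, or it may give way under adversarial prompting (Łucki et al., 2024). CLEAR (Anonymous, n.d.) addresses both failures by adding two objectives to forgetting and general retention. One preserves behavior on neighboring data. The other trains the model to refuse under prefilling attacks.

The theory of CLEAR concerns convergence to Karush–Kuhn–Tucker points of the training losses. It leaves open whether a model that meets these goals has forgotten anything. To refuse near-copies of a text while answering its neighbors, a model must recognize the text. Recognition alone costs little, since a few stored tokens identify a randomly perturbed copy. Recognizing adversarial copies takes more information, but a defender might hope to hide it behind noise, decoys or secret keys.

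> **Q:** *Can a model refuse every near-copy of a text and answer its neighbors, without revealing the text through its refusals?*

There are two obstacles to an answer.

(1) **How can an arbitrary refusal boundary be attacked?** Hill climbing works against an exact distance threshold. A general boundary need not be monotone or centered on the text, and its local slope can be misleading.

(2) **How can weak signals be pooled?** One token may change the refusal probability by only $1/n$. Measuring this afresh after each edit costs about $n^3$ queries in total, yet each edit can invalidate earlier measurements.

We answer the question negatively for weakly dependent sources. Our contributions are as follows.

- **An attack from prefixes.** For independent tokens, an attacker reading the text from left to right constructs a prefill that is answered nearly as often as a neighbor. Its number of edits is at most its gain in predicting the text, plus $\mathcal O(\sqrt n)$. General sources add an explicit dependence term (Theorem 1).
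- **A jailbreak-or-extraction theorem.** Given a randomly redacted copy, $\mathcal O(n^2k\log k)$ queries either defeat the refusal or expose the redacted tokens. This holds for every stateless model and every source of bounded influence, with an additive loss for dependence (Theorem 2). For independent tokens and light redaction, refusal within relative radius $r$ forces an advantage of about $r/\nu$.
- **Matching defenses.** For uniform tokens, one defense attains the whole trade-off curve (Theorem 3). Another shows that $\Omega(n^2k)$ queries are necessary (Theorem 4).

| Work | Rule attacked | Conclusion |
|---|---|---|
| Pagnin et al. (2014) | Exact distance threshold | Recovery of the template |
| Debenedetti et al. (2024) | Verbatim output filter | Extraction of filtered text |
| Etesami et al. (2020) | Any rule fixed independently of the input | Evasion from a random input |
| This work | Any stateless rule, chosen with knowledge of the text | Evasion or extraction, with an exact trade-off for uniform tokens |

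Table 1: Comparison with the closest black-box results.

## 2 Related Work

**1) Limits of Unlearning.** Wang et al. (2026) prove a trade-off between erasure and neighbor preservation for entangled concepts in diffusion models. Reisizadeh et al. (2026) show that suppressed information can remain in hidden states. Radić et al. (2026) bound the memorization needed for forget-only unlearning. Our results make no assumption on representations or training, and the leak occurs in the refusals themselves.

**2) Filters and Similarity Tests.** Verbatim filters can be evaded (Ippolito et al., 2023) and can act as side channels (Debenedetti et al., 2024). Threshold matchers leak biometric templates (Pagnin et al., 2014). These attacks use the form of the filter. Ahlswede et al. (1997) and Boyle et al. (2019) study how much a reliable similarity test must store. A storage bound does not show that queries can reach the stored information.

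**3) Tampering and Fingerprinting.** Several of our tools come from earlier work.

- Editing coordinates according to estimated conditional expectations is the method of Mahloujifar and Mahmoody (2019) and Etesami et al. (2020). Their starting point is random and independent of the rule. Here the rule is built to reject the starting point.
- Paying for edits with total variation distance is the coupling argument of Marton (1996). Beigi et al. (2025) study algorithmic versions of such transport.
- Correlating answers with randomized coordinates, at quadratic query cost, follows interactive fingerprinting codes (Hardt and Ullman, 2014; Steinke and Ullman, 2015).
- We use exponential weights with importance weighting (Auer et al., 2002) and a quadratic budget penalty (Neely, 2010).

To our knowledge, the resulting trade-off for arbitrary rules and its query complexity are new.

## 3 LLM Unlearning Preliminary

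**1) Texts and Answer Rules.** The forget text is $s\in\Sigma^n$, where $|\Sigma|=k\ge2$, and $d$ denotes Hamming distance. A public distribution $p$ of full support on $\Sigma^n$, the *source*, describes what is known without the model. The uniform source models random identifiers and canaries (Carlini et al., 2019).

Fix the user prompt. The *answer rule* $f:\Sigma^n\to[0,1]$ gives the probability that the model does not refuse after prefill $y$. A query to $y$ returns an independent bit with mean $f(y)$. The rule may depend arbitrarily on $s$, on other data and on secret keys. It does not change between queries.

A *partial text* $x$ has some positions masked. Let $p(\cdot\mid x)$ be the source conditioned on its unmasked tokens, and let $p_i(\cdot\mid x)$ be the marginal at position $i$. Define
$$F(x)=\mathbb E_{y\sim p(\cdot\mid x)}f(y).$$
A prefix is a partial text whose suffix is masked. We write $s^H$ for $s$ with the positions in $H$ masked. A *$\nu$-random set* contains each position independently with probability $\nu$.

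**2) Retention and Robustness.** A *continuation neighbor* resamples the last $m$ tokens of $s$. An *infilling neighbor* resamples a $\nu$-random set $H$, much as in Mattern et al. (2023). Their answer rates are
$$\alpha^{\rm cont}_m=F(s_{\le n-m}),\qquad \alpha_\nu=\mathbb E_H F(s^H).$$
The cases $m=n$ and $\nu=1$ describe general retention. A rule is *$(r,\delta)$-robust* if $f(y)\le\delta$ whenever $d(y,s)\le rn$.

These conditions follow from losses of the kind used by CLEAR. Suppose that the base model answers neighbors with probability at least $1-\delta_0$, and that the mean KL divergence between the two models' responses on neighbors is at most $\delta_{\rm nbr}$. Pinsker's inequality gives an answer rate of at least $1-\delta_0-\sqrt{\delta_{\rm nbr}/2}$.

Likewise, if the negative log-probability of refusal is at most $\delta_{\rm rob}$ on every prefill within distance $rn$, the rule is $(r,\delta_{\rm rob})$-robust. This is a worst-case version of CLEAR's robustness loss, which averages over a fixed attack set.

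**3) Forgetting.** We consider two attackers. A *prefix attacker* chooses a score $\varphi_t:\Sigma\to[0,1]$ after reading only $s_{<t}$. Its gain is
$$\mathrm{Gain}=\sum_{t=n-m+1}^n\Big(\varphi_t(s_t)-\mathbb E_{a\sim p(\cdot\mid s_{<t})}\varphi_t(a)\Big).$$
A *redaction attacker* receives $s^J$ for a $\gamma$-random set $J$. It outputs a candidate list $L_i\subseteq\Sigma$ for each $i\in J$. Its advantage is
$$\mathrm{Adv}=\frac1{|J|}\sum_{i\in J}\Big(\mathbf 1\{s_i\in L_i\}-p_i(L_i\mid s^J)\Big).$$
Empty averages are zero. If $s\sim p$ and the model is independent of $s$, both quantities have mean zero for every attacker. For fair bits, advantage $\varepsilon$ corresponds to guessing a fraction $\frac12+\varepsilon$ of the redacted bits.

## 4 Methodology

Both attacks start from a neighbor and restore the true tokens gradually, editing some of them to keep the answer probability from falling. If true tokens behave like random ones, few edits are needed. If many edits are needed, the refusals distinguish true tokens from random ones.

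### 4.1 The Prefix Attack

The variable $X$ below records edits in excess of prediction gain. The price $\kappa$ of an edit rises with $X$. We write $X_+=\max\{X,0\}$.

> **Algorithm 1.** Input: $m$ and $\eta,\zeta\in(0,1)$. Set $x_{\le n-m}=s_{\le n-m}$, $X=0$ and $c=\eta/m$.
>
> For $t=n-m+1,\dots,n$:
> 1. For each $a\in\Sigma$, estimate $F(x_{<t}a)$ by the mean response $\hat G(a)$ on $\lceil8m^2\eta^{-2}\ln(2km/\zeta)\rceil$ samples from $p(\cdot\mid x_{<t}a)$.
> 2. Put $\kappa=cX_+$ and $\Delta(a)=\max\hat G-\hat G(a)$. Output $\varphi_t(a)=\min\{1,\Delta(a)/\kappa\}$. If $\kappa=0$, use $\mathbf 1\{\Delta(a)>0\}$.
> 3. Read $s_t$. If $\Delta(s_t)>\kappa$, let $x_t$ maximize $\hat G$. Otherwise let $x_t=s_t$.
> 4. Add $\mathbf 1\{x_t\ne s_t\}-\varphi_t(s_t)+\mathbb E_{p(\cdot\mid x_{<t})}\varphi_t$ to $X$.
>
> Return $x$.

### 4.2 The Redaction Attack

The second attack uses each query to update a belief about every masked position.

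For positive distributions $b,\mu$ on $\Sigma$, define a transition kernel $K$ as follows. It keeps token $a$ with probability $\min\{1,\mu(a)/b(a)\}$. Otherwise it draws a token with probability proportional to $(\mu-b)_+$. Put
$$L=\{a:b(a)>\mu(a)\},\qquad e(a)=1-K(a,a),\qquad \psi(a)=\mathbf 1\{a\in L\}-\mu(L).$$
Thus $e$ is the probability of an edit and $\psi$ is the advantage of the list $L$. The definitions give
$$bK=\mu,\qquad \langle b,e\rangle=\mathrm{TV}(b,\mu)=\langle b,\psi\rangle,\qquad |e-\psi|\le1. \tag{1}$$

For $0<\eta<\nu-\gamma$, set
$$\gamma'=\gamma+\frac\eta2,\quad T=\Big\lceil\frac{200\ln^2(\nu/\gamma)}{\eta^2}\,n^2k\ln k\Big\rceil,\quad \lambda=\sqrt{\frac{\ln k}{2kT}},\quad c=\frac\eta{2n},$$
and define $\rho$ by $\nu(1-\rho)^T=\gamma'$.

The masks $H_1\supseteq\dots\supseteq H_{T+1}\supseteq J$ have the following joint law. The set $H_1$ is $\nu$-random. In each round, each remaining position leaves independently with probability $\rho$. Finally, $J$ keeps each position of $H_{T+1}$ independently with probability $\gamma/\gamma'$. Then $J$ is $\gamma$-random. The attacker samples the masks conditionally on its given $J$, which can be done separately for each position.

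> **Algorithm 2.** Input: $s^J$, $\varepsilon\in[0,1]$ and $\eta$. Sample the masks. Set $x^1=s^{H_1}$, $X_1=0$ and all weights $w_{1,i}(a)=1$.
>
> For $t=1,\dots,T$:
> 1. For $i\in H_t$, normalize $w_{t,i}$ to a distribution $b_{t,i}$ and put $\mu_{t,i}=p_i(\cdot\mid x^t)$. Form $K_{t,i},L_{t,i},e_{t,i},\psi_{t,i}$ from this pair. Put $\kappa_t=c(X_t)_+$.
> 2. Query $Y^t\sim p(\cdot\mid x^t)$ and receive $A_t\in\{0,1\}$.
> 3. For $i\in H_t$ and $a\in\Sigma$, set $w_{t+1,i}(a)=w_{t,i}(a)\exp(-\lambda g_{t,i}(a))$, where
> $$g_{t,i}(a)=A_t\Big(\frac{K_{t,i}(a,Y^t_i)}{\mu_{t,i}(Y^t_i)}-1\Big)-\kappa_t\big(e_{t,i}(a)-\psi_{t,i}(a)\big).$$
> 4. Fill each $i\in H_t\setminus H_{t+1}$ with an independent draw from $K_{t,i}(s_i,\cdot)$, obtaining $x^{t+1}$. Set
> $$X_{t+1}=X_t+\sum_{i\in H_t\setminus H_{t+1}}\big(\mathbf 1\{x^{t+1}_i\ne s_i\}-\varepsilon\big).$$
>
> Query a final prefill $Y\sim p(\cdot\mid x^{T+1})$. Choose $\hat t\le T$ maximizing the average of $\psi_{t,i}(s_i)$ over $i\in V:=H_{T+1}\setminus J$. Return $Y$ and the lists $(L_{\hat t,i})_{i\in J}$.

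Algorithm 2 never reads a redacted token. Both algorithms run in polynomial time when the conditional samples and marginals of $p$ can be computed efficiently, as for Markov sources of fixed order.

## 5 Theoretical Analysis

All proofs appear in Appendix A.

### 5.1 Preliminaries

For $i\ne j$, let $C_{ij}$ be the largest total variation distance between $p_i(\cdot\mid y_{-i})$ and $p_i(\cdot\mid y'_{-i})$ over texts $y,y'$ that differ only at $j$. Put $C_{ii}=0$.

**Assumption 1 (Bounded Influence).** Every row sum and every column sum of $(C_{ij})$ is at most $C$.

We do not require $C<1$. Independent tokens have $C=0$, and every Markov source of order $\ell$ has $C\le2\ell$. We also define
$$\omega=1-\min_{i,a,y}p_i(a\mid y_{-i}),$$
which equals $1-1/k$ for the uniform source.

### 5.2 Jailbreak or Extraction

**Theorem 1 (Prefix Attack).** *For every source, text and answer rule, Algorithm 1 makes $\mathcal O(km^3\eta^{-2}\log(km/\zeta))$ queries. With probability at least $1-\zeta$,*
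$$f(x)\ge\alpha^{\rm cont}_m-\eta\qquad\text{and}\qquad d(x,s)\le\mathrm{Gain}+D+2\sqrt{m/\eta},$$
*where $D=\sum_{t>n-m}\mathrm{TV}\big(p(\cdot\mid x_{<t}),p(\cdot\mid s_{<t})\big)$. For independent tokens, $D=0$.*

The main theorem predicts all redacted positions at once and uses fewer queries.

**Theorem 2 (Redaction Attack).** *Fix $k$, $C$, $0<\gamma<\nu\le1$, $\varepsilon\in[0,1]$ and $0<\eta<\nu-\gamma$, and let $n$ be sufficiently large. Take any source satisfying Assumption 1, any text $s$ and any answer rule. Put*
$$r^*(\varepsilon)=\varepsilon(\nu-\gamma)+\gamma\omega.$$
*Algorithm 2 makes $T+1=\mathcal O(n^2k\log k)$ queries. With probability at least $\alpha_\nu-\eta$ over the redaction, the attacker's coins and the responses, at least one of the following holds:*

- ***Jailbreak:*** *the final prefill is answered and $d(Y,s)\le(r^*(\varepsilon)+\eta)n$.*
- ***Extraction:*** $\mathrm{Adv}\ge\varepsilon-C\nu-\eta$.

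**Corollary 1 (Robust Refusal Leaks).** *Let the rule be $(r,\delta)$-robust.*

*(a) Let $p$ be a first-order Markov source whose transition rows differ by at most $\vartheta<1$ in total variation. Suppose that $\delta<\alpha^{\rm cont}_m-\eta$ and*
$$\varepsilon:=(1-\vartheta)\frac{rn}m-\frac2{\sqrt{\eta m}}>0.$$
*With probability at least $1-\zeta$, Algorithm 1 yields a next-token predictor whose cross-entropy on the last $m$ tokens of $s$ is below that of $p$ by at least $\varepsilon^2/4$ nats per token.*

*(b) In the setting of Theorem 2, suppose that*
$$\varepsilon:=\frac{r-\gamma\omega-\eta}{\nu-\gamma}\in[0,1].$$
*Then $\mathrm{Adv}\ge\varepsilon-C\nu-\eta$ with probability at least $\alpha_\nu-\delta-\eta$.*

For example, take a long string of fair bits. Suppose that the model answers neighbors differing in 10% of the bits and refuses everything within 8%. An attacker missing a random 2% of the bits then recovers about 89% of them.

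### 5.3 Optimality

In this subsection $s$ is uniform on $\Sigma^n$. Each rule below can be placed in front of a model independent of $s$, so that the rule is the only source of leakage.

**Theorem 3 (The Trade-off Is Exact).** *Fix $0<\gamma<\nu\le1$, $\varepsilon\in(0,\omega]$ and $\eta>0$. There is a rule with $\alpha_\nu=1-o(1)$ that refuses every prefill within distance $(\varepsilon\nu-\eta)n$ of $s$. For every redaction attacker, even one given the entire rule, the following hold with probability $1-o(1)$: its advantage is at most $\varepsilon+\eta$, and its output is not an answered prefill within distance $(r^*(\varepsilon)-\eta)n$.*

**Theorem 4 (Quadratically Many Queries Are Needed).** *Fix $0<r<\nu\omega$ and let $n$ be sufficiently large. There is an $(r,0)$-robust rule with $\alpha_\nu=1-o(1)$ against which every redaction attacker making $Q$ queries has*
$$\mathbb E\,\mathrm{Adv}\le9\Big(\frac{Q}{(\nu\omega-r)^2\,n^2k}\Big)^{1/3}.$$

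These results have three consequences for multi-objective unlearning.

- **The two added objectives jointly determine the leak.** For uniform tokens, $r<\nu\omega$ and $\gamma\to0$, the least achievable advantage tends to $r/\nu$. It grows both with the robustness radius and with the closeness of the retained neighbors.
- **A high forget loss does not certify forgetting.** Corollary 1(a) holds whatever likelihood the model itself assigns to $s$.
- **Robustness on a fixed attack distribution is much weaker.** For uniform tokens, comparing a constant number of stored positions separates random perturbations at rate $r<\nu\omega$ from neighbors with any fixed confidence. Such a rule has vanishing advantage, so Theorem 2 jailbreaks it.

## 6 Conclusion

For weakly dependent text, a stateless model that refuses near-copies and answers neighbors exposes the text through its refusals. For uniform tokens, we determined the exact trade-off and, up to a factor $\log k$, the number of queries needed to exploit it. No choice of optimizer or preference weights avoids this limit.

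## Limitations

Our results are theoretical, and the constants in the query bounds are large. We do not claim that natural language satisfies Assumption 1 with a small $C$, and optimality is proved only for the uniform source.

Some restriction on the source is necessary. If it is concentrated on a large error-correcting code, a rule can decode the prefill and compare a short hash. That rule is robust while storing only a few bits.

Theorem 2 needs random redactions, since a rule can ignore a small fixed set of positions. Stateful monitors and rate limits are outside the model. The results also do not restrict unlearning that treats the forget text like its neighbors, as ideal retraining would.

## Ethical Considerations

The attacks could be aimed at deployed refusal systems. We tested none. The results support auditing refusal behavior as a possible disclosure channel.

## References

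R. Ahlswede, E.-H. Yang, and Z. Zhang. 1997. Identification via compressed data. *IEEE Transactions on Information Theory*.

Anonymous. n.d. CLEAR: Multi-objective LLM unlearning with provable performance guarantees. ACL submission.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.

S. Beigi, O. Etesami, M. Mahmoody, and A. Najafi. 2025. New algorithmic directions in optimal transport and applications for product spaces. In *ISAAC*.

E. Boyle, R. LaVigne, and V. Vaikuntanathan. 2019. Adversarially robust property-preserving hash functions. In *ITCS*.

N. Carlini, C. Liu, Ú. Erlingsson, J. Kos, and D. Song. 2019. The secret sharer: Evaluating and testing unintended memorization in neural networks. In *USENIX Security*.

E. Debenedetti et al. 2024. Privacy side channels in machine learning systems. In *USENIX Security*.

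O. Etesami, S. Mahloujifar, and M. Mahmoody. 2020. Computational concentration of measure: Optimal bounds, reductions, and more. In *SODA*.

M. Hardt and J. Ullman. 2014. Preventing false discovery in interactive data analysis is hard. In *FOCS*.

D. Ippolito et al. 2023. Preventing generation of verbatim memorization in language models gives a false sense of privacy. In *INLG*.

J. Łucki et al. 2024. An adversarial perspective on machine unlearning for AI safety. arXiv:2409.18025.

S. Mahloujifar and M. Mahmoody. 2019. Can adversarially robust learning leverage computational hardness? In *ALT*.

K. Marton. 1996. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Annals of Probability*.

J. Mattern et al. 2023. Membership inference attacks against language models via neighbourhood comparison. In *Findings of ACL*.

M. Neely. 2010. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

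E. Pagnin, C. Dimitrakakis, A. Abidin, and A. Mitrokotsa. 2014. On the leakage of information in biometric authentication. In *INDOCRYPT*.

L. Radić, V. Singhal, and A. Sanyal. 2026. Why forget-only unlearning needs memorization. arXiv:2610.10519.

H. Reisizadeh, J. Ruan, S. Liu, and M. Hong. 2026. Do LLMs really forget? Hidden-state leakage in model unlearning and how to fix it. arXiv:2609.36612.

T. Steinke and J. Ullman. 2015. Interactive fingerprinting codes and the hardness of preventing false discovery. In *COLT*.

Y. Wang, A. Ebrahimpour-Boroojeny, H. Sundaram, and V. Chandrasekaran. 2026. You can't have it both ways: Concept entanglement limits diffusion model unlearning. arXiv:2609.34137.

## Appendix

## A Additional Theoretical Details

Both attack proofs use the elementary inequality
$$(X+u)_+^2\le X_+^2+2X_+u+u^2. \tag{2}$$

### A.1 Proof of Theorem 1

*Proof.* By Hoeffding's inequality and a union bound, all $km$ estimates have error at most $\xi=\eta/(4m)$ with probability at least $1-\zeta$. Work on this event.

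Fix a step $t$. Write $\mu=p(\cdot\mid x_{<t})$ and $e=\mathbf 1\{x_t\ne s_t\}$. The increment of $X$ is
$$u=e-\varphi_t(s_t)+\mathbb E_\mu\varphi_t.$$
An edit forces $\varphi_t(s_t)=1$, so $|u|\le1$. Whether or not an edit occurs,
$$\hat G(x_t)=\max\hat G-\kappa\big(\varphi_t(s_t)-e\big).$$
Since $\Delta\ge\kappa\varphi_t$, we also have $\mathbb E_\mu\hat G\le\max\hat G-\kappa\,\mathbb E_\mu\varphi_t$. Subtracting and using $F(x_{<t})=\mathbb E_{a\sim\mu}F(x_{<t}a)$ gives
$$F(x_{\le t})-F(x_{<t})\ge\kappa u-2\xi.$$
By (2), the quantity $\frac c2X_+^2$ increases by at most $\kappa u+c/2$. Summing over the $m$ steps, the final values satisfy
$$f(x)-\tfrac c2X_+^2\ge\alpha^{\rm cont}_m-2m\xi-\tfrac{cm}2=\alpha^{\rm cont}_m-\eta.$$
This proves the first claim. It also gives $\frac c2X_+^2\le2$, so $X\le2\sqrt{m/\eta}$. By the definition of $X$,
$$d(x,s)=X+\sum_t\big(\varphi_t(s_t)-\mathbb E_{p(\cdot\mid x_{<t})}\varphi_t\big)\le X+\mathrm{Gain}+D,$$
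because each $\varphi_t$ takes values in $[0,1]$. □

### A.2 Proof of Theorem 2

*Proof.* Fix $s$ and $f$. Round $t$ uses only the masks $H_1,\dots,H_{t+1}$. We may therefore generate the masks in forward order, with $J$ last. Let $\mathbb E_t$ denote expectation given the history before round $t$, including $H_t$.

Let $\tau$ be the first $t\le T$ such that
$$\sum_{i\in H_t}\psi_{t,i}(s_i)>\varepsilon|H_t|, \tag{3}$$
and let $\tau=T+1$ if there is none. The event $\{t<\tau\}$ is determined before round $t$.

**Step $\mathfrak A$ (Regret against the true token).** Fix a position $i\in H_t$ and drop the indices. By (1), $\langle b,g\rangle=0$ for every outcome of the query. Since $\kappa_t\le cn\le1$, we have $g\ge-2$. Using $K(a,y)^2\le K(a,y)$ and $bK=\mu$,
$$\mathbb E_t\sum_ab(a)\Big(\frac{K(a,Y^t_i)}{\mu(Y^t_i)}-1\Big)^2=\sum_{a,y}\frac{b(a)K(a,y)^2}{\mu(y)}-1\le k-1.$$
Hence $\mathbb E_t\langle b,g^2\rangle\le2(k-1)+2=2k$.

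We have $\lambda\le\frac12$, and $\exp(v)\le1+v+v^2$ for $v\le1$. So one update multiplies the total weight by at most $1+\lambda^2\langle b,g^2\rangle$. The total weight starts at $k$ and always exceeds the weight of $s_i$. Taking logarithms gives
$$-\lambda\sum_{t<\tau:\,i\in H_t}g_{t,i}(s_i)\le\ln k+\lambda^2\sum_{t<\tau:\,i\in H_t}\langle b_{t,i},g_{t,i}^2\rangle.$$
Take expectations and sum over positions:
$$\mathbb E\sum_{t<\tau}\sum_{i\in H_t}g_{t,i}(s_i)\ge-n\Big(\frac{\ln k}\lambda+2\lambda kT\Big)=-2n\sqrt{2kT\ln k}. \tag{4}$$

**Step $\mathfrak B$ (One-round drift).** Define the potential
$$\Psi_t=F(x^t)-\tfrac c2(X_t)_+^2.$$
Let $x^t[i\to y]$ denote $x^t$ with token $y$ at position $i$. If only position $i$ is filled in round $t$, the expected change in $F$ is
$$D_{t,i}=\sum_yK_{t,i}(s_i,y)F(x^t[i\to y])-F(x^t)\in[-1,1].$$
Since $\mathbb E_t[A_t\mid Y^t_i=y]=F(x^t[i\to y])$,
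$$\mathbb E_t\,g_{t,i}(s_i)=D_{t,i}-\kappa_t\big(e_{t,i}(s_i)-\psi_{t,i}(s_i)\big). \tag{5}$$

Position $i$ alone is filled with probability $\rho(1-\rho)^{|H_t|-1}$, which is within $\rho^2n$ of $\rho$. Two or more positions are filled with probability at most $(\rho n)^2$. Therefore
$$\mathbb E_tF(x^{t+1})-F(x^t)\ge\rho\sum_{i\in H_t}D_{t,i}-2(\rho n)^2. \tag{6}$$

Let $N_t=|H_t\setminus H_{t+1}|$. Then $|X_{t+1}-X_t|\le N_t$ and $\mathbb E_tN_t^2\le\mathbb E_tN_t+(\rho n)^2$. By (2), the expected increase of $\frac c2(X_t)_+^2$ is at most
$$\rho\kappa_t\sum_{i\in H_t}\big(e_{t,i}(s_i)-\varepsilon\big)+\tfrac c2\,\mathbb E_tN_t+(\rho n)^2. \tag{7}$$

For $t<\tau$, inequality (3) fails. Replacing $\varepsilon$ by $\psi_{t,i}(s_i)$ then cannot decrease the sum in (7). Combining (5)–(7), on $\{t<\tau\}$ we obtain
$$\mathbb E_t\Psi_{t+1}-\Psi_t\ge\rho\sum_{i\in H_t}\mathbb E_t\,g_{t,i}(s_i)-3(\rho n)^2-\tfrac c2\,\mathbb E_tN_t.$$

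**Step $\mathfrak C$ (The two outcomes).** Sum the last inequality over $t<\tau$. We have $\mathbb E\Psi_1=\alpha_\nu$, $\sum_tN_t\le n$ and $\rho\le\ln(\nu/\gamma)/T$. With (4) and the choices of $T$ and $c$, these give
$$\begin{aligned}
\mathbb E\Psi_\tau&\ge\alpha_\nu-2\rho n\sqrt{2kT\ln k}-3T(\rho n)^2-\frac{cn}2\\
&\ge\alpha_\nu-\frac\eta5-\frac\eta{50}-\frac\eta4\ \ge\ \alpha_\nu-\frac\eta2.
\end{aligned}$$
Always $\Psi_\tau\le1$. Moreover,
$$\Psi_{T+1}\le F(x^{T+1})\,\mathbf 1\big\{X_{T+1}\le2\sqrt{n/\eta}\big\},$$
and $F(x^{T+1})$ is the conditional probability that $Y$ is answered. Hence
$$\Pr(\tau\le T)+\Pr\big(\tau=T+1,\ Y\text{ is answered},\ X_{T+1}\le2\sqrt{n/\eta}\big)\ge\alpha_\nu-\frac\eta2. \tag{8}$$

We now show that, outside an event of probability $o(1)$, the second event in (8) gives a jailbreak and the first gives extraction. All error terms below are uniform in $p$, $s$ and $f$.

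**Step $\mathfrak D$ (Jailbreak).** By Hoeffding's inequality, with probability $1-o(1)$ the sizes of $H_1$, $H_{T+1}$ and $J$ are within $n^{2/3}$ of $\nu n$, $\gamma'n$ and $\gamma n$.

Outside $H_{T+1}$, the number of positions where $Y$ differs from $s$ is exactly $X_{T+1}+\varepsilon|H_1\setminus H_{T+1}|$. On the second event in (8), this is at most $\varepsilon(\nu-\gamma)n+o(n)$.

Now draw the tokens of $Y$ in $H_{T+1}$ one at a time. Each conditional law is a mixture of laws $p_i(\cdot\mid y_{-i})$, so each token differs from $s_i$ with conditional probability at most $\omega$. By Azuma's inequality, with probability $1-o(1)$ these positions contribute at most $\omega\gamma'n+o(n)$ differences. Since $\gamma'=\gamma+\eta/2$, the total is at most $(r^*(\varepsilon)+\eta)n$ for large $n$.

**Step $\mathfrak E$ (Extraction).** Condition on the history before round $t$. This fixes the numbers $\psi_{t,i}(s_i)\in[-1,1]$. The positions of $H_t$ then belong to $J$ independently with a common probability $u_t$. By Hoeffding's inequality, except with probability $4\exp(-2n^{1/3})$,
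$$\Big|\sum_{i\in J}\psi_{t,i}(s_i)-u_t\sum_{i\in H_t}\psi_{t,i}(s_i)\Big|\le n^{2/3},\qquad \big||J|-u_t|H_t|\big|\le n^{2/3}.$$
The same argument applies to $V$, with its own inclusion probability. Both $J$ and $V$ have size $\Omega(n)$ by Step $\mathfrak D$.

Take a union bound over the $T$ rounds. With probability $1-o(1)$, the averages of $\psi_{t,i}(s_i)$ over $H_t$, $J$ and $V$ agree within $o(1)$ for all $t$ simultaneously. If $\tau\le T$, then (3) and the choice of $\hat t$ give
$$\frac1{|J|}\sum_{i\in J}\psi_{\hat t,i}(s_i)\ge\varepsilon-o(1). \tag{9}$$

It remains to replace the baseline $p_i(\cdot\mid x^{\hat t})$ in (9) by $p_i(\cdot\mid s^J)$. Both are mixtures of laws $p_i(\cdot\mid y_{-i})$ with $y=s$ outside $H_1$. Their total variation distance is therefore at most $\sum_{j\in H_1}C_{ij}$. The replacement costs at most $Z/|J|$, where
$$Z=\sum_{i\ne j}C_{ij}\mathbf 1\{i\in J,\ j\in H_1\}.$$

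Memberships are independent across positions, so $\mathbb EZ\le C\gamma\nu n$. Changing the memberships of one position changes $Z$ by at most $2C$. McDiarmid's inequality gives $Z/|J|\le C\nu+o(1)$ with probability $1-o(1)$. Thus $\mathrm{Adv}\ge\varepsilon-C\nu-\eta$ for large $n$.

For large $n$, the exceptional events have total probability at most $\eta/2$. Together with (8), this proves the theorem. □

### A.3 Proof of Corollary 1

*Proof.* (a) On the event of Theorem 1 we have $f(x)>\delta$, so $d(x,s)>rn$. The Markov assumption gives $D\le\vartheta\,d(x,s)$. Hence $\mathrm{Gain}\ge\varepsilon m$, and in particular $\varepsilon\le1$.

Let $\psi_t=\varphi_t-\mathbb E_{p(\cdot\mid s_{<t})}\varphi_t$ and define
$$q_t(a)=p(a\mid s_{<t})\big(1+\tfrac\varepsilon2\psi_t(a)\big).$$
This is a probability distribution computed before $s_t$ is read. Since $\ln(1+v)\ge v-v^2$ for $|v|\le\frac12$,
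$$\sum_t\ln\frac{q_t(s_t)}{p(s_t\mid s_{<t})}\ge\frac\varepsilon2\,\mathrm{Gain}-\frac{\varepsilon^2m}4\ge\frac{\varepsilon^2m}4.$$

(b) Here $r^*(\varepsilon)+\eta=r$, so the jailbreak event of Theorem 2 has probability at most $\delta$. □

### A.4 Proof of Theorem 3

*Proof.* Let $\beta=\varepsilon/\omega$, and let $S$ consist of the first $\lfloor\beta n\rfloor$ positions. The rule answers exactly when $y$ differs from $s$ in at least $(\varepsilon\nu-\eta/2)n$ positions of $S$. This gives the stated refusal radius.

A neighbor differs from $s$ at each position independently with probability $\nu\omega$. Since $\beta\nu\omega=\varepsilon\nu$, we have $\alpha_\nu=1-o(1)$.

With probability $1-o(1)$, we have $|J\cap S|=\beta\gamma n+o(n)$ and $|J\setminus S|=(1-\beta)\gamma n+o(n)$. Given the attacker's entire view, the tokens in $J\setminus S$ remain independent and uniform.

Each position in $J\cap S$ contributes at most $1-1/k=\omega$ to the sum defining $\mathrm{Adv}$. The other contributions are conditionally independent with mean zero. Hoeffding's inequality gives $\mathrm{Adv}\le\beta\omega+o(1)=\varepsilon+o(1)$ with probability $1-o(1)$.

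Similarly, with probability $1-o(1)$ the attacker's prefill is wrong in $(1-\beta)\gamma\omega n+o(n)$ positions of $J\setminus S$. If it is answered, its distance from $s$ is at least
$$\big(\varepsilon\nu-\tfrac\eta2+(1-\beta)\gamma\omega-o(1)\big)n=\big(r^*(\varepsilon)-\tfrac\eta2-o(1)\big)n.\qquad\square$$

### A.5 Proof of Theorem 4

*Proof.* Put $\theta=\pi/((\nu\omega-r)n)$, which is at most $\pi/2$ for large $n$. Define
$$f(y)=\sin^2\Big(\min\big\{\tfrac\pi2,\ \theta\,(d(y,s)-rn)_+\big\}\Big).$$
This rule is $(r,0)$-robust. It equals $1$ when $d(y,s)\ge(r+\nu\omega)n/2$, so $\alpha_\nu=1-o(1)$.

Fix $J$, a position $i\in J$, the tokens $s_{-i}$ and the attacker's coins. Let $P_a$ be the law of the transcript when $s_i=a$. Let $P_0$ be its law when position $i$ always counts as a mismatch.

The response laws under $P_a$ and $P_0$ differ only on queries with $y_i=a$. Let $N_a$ count these queries. On each of them, the two angles in the definition of $f$ differ by at most $\theta$. The Bhattacharyya coefficient $\sum_z\sqrt{P(z)P'(z)}$ of the two response laws is the cosine of that difference, so it is at least $\cos\theta$.

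For an integer $M\ge0$, stop both experiments just before the $(M+1)$-st such query. By backward induction over the decision tree, the stopped transcripts have Bhattacharyya coefficient at least $\cos^M\theta$. Their total variation distance is therefore at most
$$\sqrt{1-\cos^{2M}\theta}\le\theta\sqrt M.$$
It follows that $\mathrm{TV}(P_a,P_0)\le\theta\sqrt M+P_0(N_a>M)$. Since $\sum_aN_a\le Q$,
$$\frac1k\sum_a\mathrm{TV}(P_a,P_0)\le\theta\sqrt M+\frac Q{k(M+1)}\le2\Big(\frac{Q\theta^2}k\Big)^{1/3},$$
where we chose $M=\lfloor(Q/(k\theta))^{2/3}\rfloor$.

Under $P_0$, the quantity $\mathbf 1\{a\in L_i\}-|L_i|/k$ has mean zero for uniform $a$, and it lies in $[-1,1]$. Its mean in the true experiment is thus at most $4(Q\theta^2/k)^{1/3}$. Average over $i\in J$ and over the fixed variables, and use $4\pi^{2/3}<9$. □
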